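\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\atp}{\mathrm{atp}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\kwl}{$k$-\textsf{WL}}
\newcommand{\dkwl}{$\delta$-$k$-\textsf{WL}}
\newcommand{\dklwl}{$\delta$-$k$-\textsf{LWL}}
\newcommand{\kgt}{$k$-\texttt{GT}}

\title{A Short Proof that Pure Transformers\\ Compute Weisfeiler--Leman Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard transformer whose tokens are the $k$-tuples of nodes of a graph can reproduce the colorings of the $k$-dimensional Weisfeiler--Leman algorithm (\kwl{}) and of its $\delta$-variants. M\"uller and Morris showed this by approximating a higher-order graph neural network with $2k$ attention heads. We give a one-page proof from three elementary lemmas. The set of tokens determines the graph, one softmax head determines the set of tokens, and the feed-forward network looks up the color. The construction is exact and needs no hard-attention limit, no reconstruction of adjacency matrices and no induction over layers. It works for every isomorphism-invariant coloring and, for positive depth, in every embedding dimension. The same lemmas also give a short layer-by-layer simulation whose weights are shared by all graphs of a given order and all admissible positional encodings.
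\end{abstract}

\section{Introduction}
The Weisfeiler--Leman hierarchy \citep{cfi} is the usual scale on which the expressive power of graph learning architectures is measured. Pure transformers leave attention unmodified and see a graph only through its tokens \citep{kim}. \citet{mm} placed them on this scale. Their main theorem says that a pure transformer on $k$-tuples, the \kgt{}, reproduces after $t$ layers the $t$-th coloring of the \kwl{}, and likewise for the \dkwl{} and the \dklwl{}.

Their proof has several stages (their Appendices F.1, G and I). It splits the tokens into blocks, drives $2k$ attention matrices toward normalized adjacency matrices of tuples, and undoes the normalization with node degrees. The result approximates an auxiliary graph neural network, which in turn simulates the algorithm through the digit encoding of \citet{grohe}.

\paragraph{Present work} We start from the following question.
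\begin{center}
\emph{How much of this construction does the theorem need?}
\end{center}
It turns out to need none of these stages. The hypothesis of the theorem gives distinct nodes distinct embeddings, so the set of tokens is already a complete description of the graph. One head can pass this description to every token. This proves the theorem in a stronger form (Theorem~\ref{thm:main}), using nothing about the three algorithms except that they respect isomorphisms. The whole proof is in Appendices~\ref{app:lemmas} and~\ref{app:main} and relies on no external result. As a supplement, Theorem~\ref{thm:local} gives a simulation with one iteration per layer and weights that do not depend on the values of the positional encodings. Table~\ref{tab:comparison} compares the arguments.

\paragraph{Related work} \citet{kim} obtain \kwl{} expressivity by approximating equivariant linear layers, with $\mathrm{bell}(2k)$ heads. The most direct earlier argument we know is that of \citet[Theorem~3.3]{zhou}, who supply integer tuple indices as input and simulate each \kwl{} iteration with $k$ heads. Their simulation is approximate for softmax and exact once softmax is replaced by ReLU. For the $\delta$-variants they modify the attention.

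The ideas we combine are known. Unique node identifiers make graph networks universal \citep{loukas}, and \citet{kreuzer} argue similarly for transformers with Laplacian encodings. Giving each token a code of its whole context and then applying a lookup table is the contextual mapping method of \citet{yun}. Closest to our proof is the work of \citet[Theorem~2 and Corollary~1]{ks}, who do this with one softmax head by estimating the Boltzmann operator. Our Steps~3 and~4 are a qualitative form of their result. We prove it by viewing that operator as a function of the temperature, a transform whose injectivity also appears in \citet[Lemma~1]{furuya}. \citet{stoll} use softmax as a multiset hash, via the Lindemann--Weierstrass theorem, for transformers with an attention bias. Our contribution is to reduce the theorem of M\"uller and Morris to this principle and to prove every step in a few lines.

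\section{Background}
We adopt the setting of \citet{mm}. Graphs are finite and undirected, have node labels $\ell\colon V(G)\to\mathbb{N}$, and have neither loops nor isolated nodes. Isomorphisms preserve labels. Vectors are rows, and $\vec e_1$ is the first unit vector.

\paragraph{Weisfeiler--Leman} Let $k\ge2$. The \emph{atomic type} $\atp(\vec v)\in\mathbb{N}$ of $\vec v\in V(G)^k$ records which entries of $\vec v$ are equal and which are adjacent. Write $\phi_j(\vec v,w)$ for $\vec v$ with its $j$-th entry replaced by $w$. The initial color is $C_0(G,\vec v)=(\atp(\vec v),\ell(v_1),\dots,\ell(v_k))$. The color $C_{t+1}(G,\vec v)$ consists of $C_t(G,\vec v)$ and, for each $j\in[k]$, the multiset of the colors $C_t(G,\phi_j(\vec v,w))$. In the \kwl{}, $w$ ranges over $V(G)$. In the \dklwl{}, it ranges over the neighborhood $N(v_j)$. The \dkwl{} keeps one multiset for $N(v_j)$ and one for its complement \citep{sparse}. We number the colors by natural numbers, in the same way for all graphs.

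A coloring $\chi$ of tuples by real numbers is \emph{invariant} if $\chi(G,\vec v)=\chi(H,\pi\vec v)$ for every isomorphism $\pi\colon G\to H$. Each $C_t$ is invariant, since its definition refers only to labels, equality and adjacency.

\paragraph{Tokens} A node $u$ has a feature $\vec F(u)\in\R^d$ that is \emph{consistent} with $\ell$, meaning that two features are equal exactly when the labels are. It also has a \emph{structural embedding} $\vec P(u)\in\R^d$, which a feed-forward network computes from its degree and its positional encoding. The token of $\vec v$ is
\begin{equation}\label{eq:token}
\vec X_G^{(0)}(\vec v)=\big[\vec F(v_i)+\vec P(v_i)\big]_{i=1}^k\,\vec W+\vec E(\atp(\vec v)),
\end{equation}
where the brackets denote concatenation, $\vec W\in\R^{kd\times d}$, and $\vec E$ assigns a learnable vector to each atomic type.

The embedding $\vec P$ is \emph{node-identifying} if, for some bilinear form $\sigma$ and every node $v$, the function $w\mapsto\sigma(\vec P(v),\vec P(w))$ is maximal exactly at $v$. It is \emph{adjacency-identifying} if, for some $\sigma$, this function is always maximal exactly on $N(v)$. It is \emph{sufficiently} node- or adjacency-identifying if it can be made arbitrarily close to a fixed embedding with that property.

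\paragraph{Transformers} A layer maps $\vec X$ to $\mathsf{FFN}\big(\vec X+[h_1(\vec X)\,\cdots\,h_M(\vec X)]\vec W^O\big)$, where each head has the form
\[
h(\vec X)=\mathsf{softmax}\big(d_k^{-1/2}\,\vec X\vec W^Q(\vec X\vec W^K)^T\big)\,\vec X\vec W^V
\]
and $\mathsf{FFN}$ is a feed-forward network acting on each row. We use ReLU networks; Appendix~\ref{app:lemmas} comments on other activations. The output of layer $t$ on $G$ is $\vec X_G^{(t)}$. The \kgt{} is this transformer on the tokens~\eqref{eq:token}, with sufficiently identifying structural embeddings. A \emph{parameterization} fixes all weights, including those of the tokenization.

\section{Expressive power of transformers on tuples}
We first state the theorem and the stronger result from which we derive it. We then turn to layer-by-layer simulation.

\subsection{Transformers with a single head}
The following is Theorem~4 of \citet{mm}, in the general form of their Appendix~I.2.

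\begin{theorem}[M\"uller and Morris]\label{thm:mm}
Let $k\ge2$, let $G$ be a labeled graph with consistent features, and let $C_t$ be the colorings of the \kwl{}, the \dkwl{} or the \dklwl{}. Assume that the structural embeddings are sufficiently node-identifying and, for the two $\delta$-variants, also sufficiently adjacency-identifying. For each $t\ge0$, some parameterization of the \kgt{} satisfies
\[
C_t(G,\vec v)=C_t(G,\vec w)\iff \vec X_G^{(t)}(\vec v)=\vec X_G^{(t)}(\vec w)\qquad\text{for all }\vec v,\vec w\in V(G)^k.
\]
\end{theorem}

In this statement the weights may depend on $G$, so a feed-forward network could simply memorize the color of each token. Comparing graphs requires more, namely weights shared between them. We therefore treat any finite set of graphs at once, for instance all graphs up to a given order over a finite label set.

The idea is to regard $\vec F(u)+\vec P(u)$ as the name of the node $u$. A token lists $k$ names and says which of the named nodes are adjacent. Since $k\ge2$, the set of tokens contains a node list and an edge list. If the tokens are scalars, a head evaluates the logarithmic derivative of $\theta\mapsto\sum_y e^{\theta y}$, where $y$ runs over the tokens, and this function determines their set. Appendix~\ref{app:main} turns these remarks into a proof of the next theorem and deduces Theorem~\ref{thm:mm}.

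\begin{theorem}\label{thm:main}
Let $k\ge2$ and $d,t\ge1$. Let $\cG$ be a finite set of labeled graphs whose features are consistent with the labels across $\cG$, and suppose that $\vec P$ is injective on the nodes of each graph. For every invariant coloring $\chi$, there is a parameterization with one head per layer such that
\[
\vec X_G^{(t)}(\vec v)=\chi(G,\vec v)\,\vec e_1\qquad\text{for all }G\in\cG\text{ and }\vec v\in V(G)^k.
\]
It leaves $\vec F$ unchanged and changes $\vec P$ only by a positive factor.
\end{theorem}

The strictness result of \citet[Theorem~5]{mm} follows as well.

\begin{corollary}\label{cor:strict}
For $k\ge2$, the \kgt{} distinguishes any two non-isomorphic graphs on both of which its structural embedding is injective. With such embeddings, it is strictly more expressive than the \kwl{}.
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Arguments for \kwl{} expressivity with unmodified softmax attention. The last column says whether the argument passes through an approximation.}\label{tab:comparison}
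\medskip
\begin{tabular}{llccc}
\toprule
Argument & Colorings & Heads & Layer by layer & Approximation\\
\midrule
\citet{zhou} & \kwl{} & $k$ & yes & yes\\
\citet{mm} & \kwl{}, $\delta$-variants & $2k$ & yes & yes\\
Theorem~\ref{thm:main} & all invariant ones & $1$ & no & no\\
Theorem~\ref{thm:local} (supplement) & \kwl{}, $\delta$-variants & $k$ or $2k$ & yes & rounded exactly\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Transformers with one iteration per layer}
The weights in Theorem~\ref{thm:main} depend on the finitely many embedding vectors that occur. Theorem~\ref{thm:mm} allows this, but one may want weights that serve infinitely many embeddings, such as those arising from all choices of a Laplacian eigenbasis. Our lemmas give this too.

As in the proof of \citet{mm}, let the node-level vector now have separate blocks, $\vec F(u)+\vec P(u)=[\,\ell(u)\ \ \deg(u)\ \ \vec Q(u)\ \ \vec 0\,]$ with $\vec Q(u)\in\R^p$. Fix bilinear forms $\sigma_N,\sigma_A$ on $\R^p$ and define the \emph{gaps}
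\[
g_*(v,w)=\max_{u\in V(G)}\sigma_*(\vec Q(v),\vec Q(u))-\sigma_*(\vec Q(v),\vec Q(w)),\qquad *\in\{N,A\}.
\]
Call $\vec Q$ \emph{$\eta$-identifying} if $g_N(v,w)\ge1$ for $w\ne v$, $g_A(v,w)\ge1$ for $w\notin N(v)$, and $g_A(v,w)\le\eta$ for $w\in N(v)$. This covers sufficiently identifying embeddings: scale the forms so that all nonzero gaps of the exact embedding are at least $2$, and then every close enough approximation is $\eta$-identifying. The following is proved in Appendix~\ref{app:local}.

\begin{theorem}\label{thm:local}
Fix $n$, $k\ge2$, $t\ge0$, a finite label set, the forms $\sigma_N,\sigma_A$, and one of the three algorithms. There are $\eta>0$ and one choice of $\vec W$, $\vec E$ and $t$ layers, with $2k$ heads and $d=kp+3k+2$, such that
\[
C_t(G,\vec v)=C_t(H,\vec w)\iff\vec X_G^{(t)}(\vec v)=\vec X_H^{(t)}(\vec w)
\]
for all graphs $G,H$ of order $n$, all their $\eta$-identifying embeddings, and all tuples. For each $r\le t$, the first coordinate of $\vec X^{(r)}$ encodes $C_r$ in the same sense. For the \kwl{} and the \dklwl{}, $k$ heads suffice. For the \kwl{}, the conditions on $g_A$ can be dropped.
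\end{theorem}

\section{Conclusion}
The theorem of M\"uller and Morris follows from two facts: tokens built from distinct node embeddings describe the graph, and a softmax head tells finite sets apart. Like the original theorem, our results concern the existence of real weights. The lookup tables can be exponentially large in the order of the graphs, and we make no claim about precision or learnability. Bounds on these resources are a natural setting in which to compare different orders $k$.

\begin{thebibliography}{99}\small
\bibitem[Cai et~al.(1992)]{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.
\bibitem[Furuya et~al.(2024)]{furuya} T. Furuya, M. V. de Hoop, and G. Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
\bibitem[Grohe(2021)]{grohe} M. Grohe. The logic of graph neural networks. In \emph{LICS}, 2021.
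\bibitem[Kajitsuka and Sato(2024)]{ks} T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? In \emph{ICLR}, 2024. arXiv:2307.14023.
\bibitem[Kim et~al.(2022)]{kim} J. Kim, T. D. Nguyen, S. Min, S. Cho, M. Lee, H. Lee, and S. Hong. Pure transformers are powerful graph learners. In \emph{NeurIPS}, 2022. arXiv:2207.02505.
\bibitem[Kreuzer et~al.(2021)]{kreuzer} D. Kreuzer, D. Beaini, W. L. Hamilton, V. L\'etourneau, and P. Tossou. Rethinking graph transformers with spectral attention. In \emph{NeurIPS}, 2021.
\bibitem[Loukas(2020)]{loukas} A. Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020. arXiv:1907.03199.
\bibitem[Morris et~al.(2020)]{sparse} C. Morris, G. Rattan, and P. Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In \emph{NeurIPS}, 2020.
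\bibitem[M\"uller and Morris(2024)]{mm} L. M\"uller and C. Morris. Aligning transformers with Weisfeiler--Leman. In \emph{ICML}, PMLR 235:36654--36704, 2024. arXiv:2406.03148.
\bibitem[Stoll et~al.(2025)]{stoll} T. Stoll, L. M\"uller, and C. Morris. Generalizable insights for graph transformers in theory and practice. In \emph{NeurIPS}, 2025. arXiv:2511.08028.
\bibitem[Yun et~al.(2020)]{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? In \emph{ICLR}, 2020.
\bibitem[Zhou et~al.(2024)]{zhou} C. Zhou, R. Yu, and Y. Wang. On the theoretical expressive power and the design space of higher-order graph transformers. In \emph{AISTATS}, 2024. arXiv:2404.03380.
\end{thebibliography}

\appendix

\section{Elementary lemmas}\label{app:lemmas}
We need one lemma each for linear maps, attention and feed-forward networks.

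\begin{lemma}[Packing]\label{lem:pack}
On a finite set of tuples $(y_0,\dots,y_m)$ of real numbers, or of vectors in $\R^d$, the map $(y_0,\dots,y_m)\mapsto\sum_i\varepsilon^iy_i$ is injective for all but finitely many $\varepsilon\in\R$.
\end{lemma}
\begin{proof}
The images of two distinct tuples differ by a nonzero polynomial in $\varepsilon$.
\end{proof}

For a nonempty finite multiset $S$ of reals, put
\[
Z_S(\theta)=\sum_{y\in S}e^{\theta y},\qquad
B_S(\theta)=\frac{Z_S'(\theta)}{Z_S(\theta)}=\frac{\sum_{y\in S}y\,e^{\theta y}}{\sum_{y\in S}e^{\theta y}}.
\]

\begin{lemma}[Softmax]\label{lem:softmax}
If some number has different relative frequencies in $S$ and $T$, then $B_S(\theta)\ne B_T(\theta)$ for all large $\theta$. This applies to distinct sets, and to distinct multisets of equal size.
\end{lemma}
\begin{proof}
A finite sum $\sum_y a_ye^{\theta y}$ over distinct $y$, with some $a_y\neq0$, is nonzero for all large $\theta$, because its leading term dominates. By hypothesis, $Z_S/|S|-Z_T/|T|$ is such a sum. It vanishes at $\theta=0$, so $Z_S/Z_T$ is not constant. Hence $Z_S'Z_T-Z_SZ_T'$ is not identically zero, and it is therefore such a sum too. Dividing it by $Z_SZ_T$ gives $B_S-B_T$.
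\end{proof}

\begin{lemma}[Lookup]\label{lem:lookup}
For every finite $S\subset\R^m$ and every $f\colon S\to\R$, some ReLU network with one hidden layer equals $f(s)$ on a neighborhood of each $s\in S$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:pack} gives a linear form that is injective on $S$, so we may assume $m=1$. Prescribe the value $f(s)$ on a short interval around each $s$, interpolate linearly between these intervals, and extend by constants at both ends. The result is a constant plus a linear combination of the functions $\relu(x-\tau)$, where $\tau$ runs over the breakpoints.
\end{proof}

Appendix~\ref{app:main} only asks networks to take prescribed values on a finite set. This is possible for every activation with the universal approximation property. Indeed, the restrictions of the networks to the set form a dense linear subspace of a finite-dimensional space, which is the whole space.

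\section{Expressivity with a single head}\label{app:main}
We say that one quantity \emph{determines} another if, across all graphs of $\cG$, equal values of the first imply equal values of the second.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: scalar tokens.} By Lemma~\ref{lem:pack}, choose $\varepsilon>0$ so that the \emph{name}
\[
\nu(u)=\vec F(u)+\varepsilon\vec P(u)
\]
determines $\vec F(u)$ and $\vec P(u)$. Absorb $\varepsilon$ into the last layer of the network for $\vec P$. A name determines the label, and distinct nodes of one graph have distinct names.

Apply Lemma~\ref{lem:pack} to the lists $(\atp(\vec v),\nu(v_1),\dots,\nu(v_k))$ of $kd+1$ reals, and add a large constant. This gives an affine function $x(G,\vec v)>0$ of the list that determines the list. Put the coefficients of the names into the first column of $\vec W$, put the remaining terms into the first coordinate of $\vec E$, and set all other entries to zero. Then $\vec X_G^{(0)}(\vec v)=x(G,\vec v)\,\vec e_1$. The numbers $x(G,\vec v)$ of a graph $G$ are pairwise distinct. Let $S_G$ be their set.

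\emph{Step 2: the pair $(x(G,\vec v),S_G)$ determines $\chi(G,\vec v)$.} Suppose $S_G=S_H$. The tokens of the tuples $(u,\dots,u)$ show that the same names occur in $G$ and $H$. Matching names thus defines a label-preserving bijection $\pi\colon V(G)\to V(H)$. If $uu'$ is an edge of $G$, the token of $(u,u',\dots,u')$ also occurs in $H$. There it must belong to $(\pi u,\pi u',\dots,\pi u')$, and the two atomic types agree. So $\pi$ maps edges to edges. By symmetry so does $\pi^{-1}$, and $\pi$ is an isomorphism. If moreover $x(G,\vec v)=x(H,\vec w)$, then $\vec w=\pi\vec v$, and invariance gives $\chi(G,\vec v)=\chi(H,\vec w)$.

\emph{Step 3: one head determines this pair.} Let $\vec W^Q,\vec W^K,\vec W^V,\vec W^O$ be zero except for their top-left entries, which are $\theta\sqrt{d_k}$, $1$, $1$ and $\kappa$. The score of a query $x$ and a key $y$ is $\theta xy$. At the token $x=x(G,\vec v)$, the feed-forward network therefore receives $z(G,\vec v)\,\vec e_1$, where
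\[
z(G,\vec v)=x+\kappa\,B_{S_G}(\theta x).
\]
There are finitely many sets $S_G$ and finitely many values $x$, all positive. By Lemma~\ref{lem:softmax}, for one large $\theta$ the pair $(x,B_{S_G}(\theta x))$ determines $(x,S_G)$. By Lemma~\ref{lem:pack}, we can then choose $\kappa$ so that $z(G,\vec v)$ determines $(x,B_{S_G}(\theta x))$.

\emph{Step 4: lookup.} By Steps 2 and 3, $z(G,\vec v)\mapsto\chi(G,\vec v)$ is a well-defined function on a finite set. Lemma~\ref{lem:lookup} gives a feed-forward network with $\vec X_G^{(1)}(\vec v)=\chi(G,\vec v)\,\vec e_1$. Make each further layer the identity, by taking $\vec W^O=\vec0$ and $\mathsf{FFN}(y)=\relu(y)-\relu(-y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
A node-identifying embedding is injective, since $\vec P(v)=\vec P(w)$ would make $v$ and $w$ tie in the maximization for $v$. Every close enough approximation is then injective too. For $t\ge1$, apply Theorem~\ref{thm:main} with $\cG=\{G\}$ and $\chi=C_t$. A positive factor preserves both identifying properties, and any additional heads can be switched off through $\vec W^O$.

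For $t=0$, the statement requires the tokens to hide node identities. Use the construction of Step~1 with $\varepsilon=0$. Then $x(G,\vec v)$ is an injective function of $(\atp(\vec v),\vec F(v_1),\dots,\vec F(v_k))$, and hence of $C_0(G,\vec v)$. If $\vec P$ itself is to remain identifying, we obtain the same tokens by padding $\vec F$ and $\vec P$ into disjoint coordinates and letting $\vec W$ ignore those of $\vec P$. This enlarges $d$, as \citet{mm} do for every $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
For $G\not\simeq H$, apply Theorem~\ref{thm:main} to $\{G,H\}$, with $\chi=1$ on graphs isomorphic to $G$ and $\chi=0$ on all others. All output tokens are $\vec e_1$ on $G$ and $\vec0$ on $H$. On the other hand, for every $k$ there are non-isomorphic graphs that the \kwl{} does not distinguish \citep{cfi}.
\end{proof}

\paragraph{Sparse tokens} The $(k,s)$-\texttt{GT} keeps only the tuples that induce at most $s$ connected components. Step~2 recovers the graph from connected tuples alone. So Theorem~\ref{thm:main} and Corollary~\ref{cor:strict} hold for this model too, on the tuples it keeps, for all $k\ge2$ and $s\ge1$. In particular, with injective embeddings and unrestricted weights, all these models distinguish the same pairs of graphs. The strict growth in $k$ stated in Theorem~6 of \citet{mm} should thus be read as a growth of the Weisfeiler--Leman lower bounds.

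\section{Expressivity layer by layer}\label{app:local}
This appendix is not needed for Theorem~\ref{thm:mm}. We select neighboring tuples by large scores, as \citet{mm} do, and let Lemma~\ref{lem:softmax} encode their colors.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For each $r$, only finitely many colors $C_r$ occur in graphs of order $n$ over the given labels. Let $c_r(\vec v)$ be an injective real code of the color. For $r=0$, Lemma~\ref{lem:pack} lets us take it linear in $(\atp(\vec v),\ell(v_1),\dots,\ell(v_k))$. We arrange that $\vec X^{(t)}(\vec v)=c_t(\vec v)\,\vec e_1$ and that, for $r<t$,
\[
\vec X^{(r)}(\vec v)=\big[\,c_r(\vec v)\quad 1\quad[\deg(v_i)]_{i=1}^k\quad[\vec Q(v_i)]_{i=1}^k\quad\vec0_{2k}\,\big].
\]
In either case, $\vec X^{(0)}$ has the form~\eqref{eq:token}. We now construct layer $r+1$.

For $j\in[k]$, put $T_{j,0}=\{\phi_j(\vec v,w):w\in V(G)\}$ and $T_{j,1}=\{\phi_j(\vec v,w):w\in N(v_j)\}$. Let $M_{j,a}$ be the multiset of values of $c_r$ on $T_{j,a}$. Its size is $n$ for $a=0$ and $\deg(v_j)\ge1$ for $a=1$. These multisets and $c_r(\vec v)$ determine $c_{r+1}(\vec v)$. For the \dkwl{}, this is because the non-neighbors contribute the difference $M_{j,0}-M_{j,1}$. Only finitely many multisets occur, so by Lemma~\ref{lem:softmax} there is a $\theta$ for which
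\[
\vec z(\vec v)=\big(c_r(\vec v),\ (\deg(v_i))_i,\ (B_{M_{j,a}}(\theta))_{j,a}\big)
\]
determines $c_{r+1}(\vec v)$. This vector takes finitely many values. Lemma~\ref{lem:lookup} gives $\rho>0$ and a network that returns exactly $c_{r+1}(\vec v)$ on all inputs within distance $\rho$ of $\vec z(\vec v)$.

For a query $\vec v$ and a key $\vec u$, let head $(j,a)$ have the value $c_r(\vec u)$ and the score
\[
\theta c_r(\vec u)+b\Big(\sum_{i\ne j}\sigma_N(\vec Q(v_i),\vec Q(u_i))+a\,\sigma_A(\vec Q(v_j),\vec Q(u_j))\Big),
\]
where $b>0$. Owing to the constant coordinate, this is bilinear in the two tokens, so it is an attention score with $d_k=d$. Up to a term independent of $\vec u$, it equals $\theta c_r(\vec u)-b\,g(\vec u)$, where
\[
g(\vec u)=\sum_{i\ne j}g_N(v_i,u_i)+a\,g_A(v_j,u_j).
\]
Gaps are nonnegative and $g_N(v,v)=0$. Hence $0\le g\le\eta$ on $T_{j,a}$ and $g\ge1$ elsewhere. With $\eta=b^{-2}$, the factor $e^{-bg}$ lies in $[e^{-1/b},1]$ on $T_{j,a}$ and in $(0,e^{-b}]$ elsewhere. There are $n^k$ keys and $c_r$ is bounded. So the output of the head tends to $B_{M_{j,a}}(\theta)$ as $b\to\infty$, uniformly over graphs, tuples and $b^{-2}$-identifying embeddings.

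The numbers $\theta$ and $\rho$ do not depend on $b$. Choose one $b$ so large that, in each of the $t$ layers, the total error of the heads is less than that layer's $\rho$. Let $\vec W^O$ write the heads into the last $2k$ coordinates. The feed-forward network then computes $c_{r+1}(\vec v)$ exactly. It copies the middle blocks by $y=\relu(y)-\relu(-y)$ and resets the last $2k$ coordinates. In layer $t$, it outputs $c_t(\vec v)\,\vec e_1$ instead.

Finally, the \kwl{} needs only the heads with $a=0$, which do not involve $\sigma_A$, and the \dklwl{} needs only those with $a=1$.
\end{proof}

\end{document}
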